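# Tight Bounds for Multi-level DAOs in Public Good Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decentralized autonomous organization (DAO) that bids for a public good and splits the price equally may be able to offer only a $1/H_n$ fraction of the total value of its $n$ members. Chen and Zhou showed that forming subgroups can raise the bid and exclude fewer members, and asked what happens with more than two levels. We answer this question in their model, where values are known when the subgroups are formed and every subgroup splits its payment equally. For every $d\ge2$, the worst-case ratio between the total value and the best bid with $d$ levels is $\lambda_d(n)\pm O(1)$, with constants independent of $d$. Here $\lambda_2=\log^*,\lambda_3=\log^{**},\dots$ is the inverse Ackermann hierarchy. Thus $\alpha(n)\pm O(1)$ levels are necessary and sufficient for a constant ratio, where $\alpha$ is the inverse Ackermann function. For every fixed $d\ge3$, finding the best hierarchy is strongly NP-hard but has a polynomial-time approximation scheme.

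Next, we let the members choose the hierarchy themselves, under complete information and taking the competing bid as given. A core-stable outcome always exists. The worst-case welfare ratio of such outcomes is again $\lambda_d(n)\pm O(1)$ when every DAO has at most $n$ members.

## 1 Introduction

A DAO lets many individuals pool their money and enter an auction as one bidder. This is natural when the item is a public good, since all members of the winning DAO could enjoy it together. The DAO must then decide how much to bid, who gets access, and who pays what.

Bahrani, Garimidi and Roughgarden [2] proposed that a DAO bid the largest amount that some of its members can afford to split equally. Their mechanism is incentive compatible, but it excludes small members and wastes their value. If the values are $1,\frac12,\dots,\frac1n$, the DAO is worth $H_n\approx\ln n$ and bids 1. They also proved that no deterministic, incentive-compatible and individually rational mechanism with equal treatment avoids this factor in their model.

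Chen and Zhou [3] observed that excluded members can respond by forming a sub-DAO, which acts as one larger member. They gave an $O(n^3)$ algorithm for the two-level grouping with the highest bid, and proved that it excludes nobody whom the ungrouped DAO would serve. They left open the grouping problem with more levels, the size of the gain from grouping, and the connection between subgroup formation and the core.

Behind these questions is a basic one. If every unit of an organization must treat its paying sub-units equally, how much of its members' value can the organization collect, and how deep must it be to do so? To our knowledge, no worst-case guarantee better than $H_n$ was known even for two levels.

### 1.1 Our Contributions

In Section 3 we take the algorithmic view of [3], in which the values are given. Let $\rho_d(n)$ be the worst-case ratio between the total value of a DAO with at most $n$ members and its best bid with $d$ levels. Our main theorem is that
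$$\lambda_d(n)-6\ \le\ \rho_d(n)\ \le\ \lambda_d(n)+9\qquad\text{for all } d\ge2,\ n\ge1 .$$
The upper bound comes with a polynomial-time algorithm. The table summarizes the resulting trade-off.

| Levels | Worst-case ratio | Best hierarchy for given values |
|---|---|---|
| 1 | $H_n$ [2] | unique |
| 2 | $\log^* n\pm O(1)$ | polynomial time [3] |
| fixed $d\ge3$ | $\lambda_d(n)\pm O(1)$ | strongly NP-hard, has a PTAS |
| $\alpha(n)-3$ | tends to infinity | |
| $\alpha(n)$ | at most 12 | 12-approximation |
| unrestricted | exactly $2-2^{1-n}$ | 2-approximation |

In Section 4 we turn to access and strategic behavior. For each affordable price, one $d$-level hierarchy serves every member that any $d$-level hierarchy can serve. This implies that the core of the subgroup formation game is nonempty. Every outcome in the core has welfare within a factor $\lambda_d(\ell)+10$ of the optimum, where $d\ge 2$ and $\ell$ bounds the size of a DAO. This is tight up to the additive constant.

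These results are consistent with the impossibility result of [2]. A hierarchy fixed in advance is incentive compatible in generic games, but our guarantees require the hierarchy to be chosen with information about the values. Also, as in [3], equal treatment holds only among the sub-units of one unit.

### 1.2 Related Work

**DAOs in Auctions.** The closest works are [2] and [3]. We use the auction and the equal-split rule of [2], and our model for $d=2$ is exactly that of [3]. The lowest level of our construction is the greedy scan of [3], for which we prove a bound on the wasted value. See [11] for a broader list of problems on DAOs.

**Cost Sharing.** Equal splitting for an excludable public good is the standard example of the mechanisms of Moulin and Shenker [8]. Dobzinski et al. [4] proved a logarithmic lower bound on the social cost ratio of truthful budget-balanced mechanisms. Splitting equally along a given nested partition is familiar from Winter's value for level structures [12]. In our problem the nested partition is the object to be optimized.

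**Depth Trade-offs.** The inverse Ackermann hierarchy governs the trade-offs for range queries found by Yao [13] and by Alon and Schieber [1]. We borrow their idea of ever sparser nested sets of breakpoints. Our lower bound combines blocks at widely separated scales, in the spirit of the rapidly increasing sequences used for Schlumprecht's space [9]. The bound for unrestricted depth is the classical merging argument behind Kraft's inequality; see also Golumbic [6].

## 2 Preliminaries

One public good is sold to at least two DAOs by a second-price auction. A DAO $G$ has members $[n]$ with values $v_1\ge\dots\ge v_n\ge0$, and we write $V(S)=\sum_{i\in S}v_i$. Member $i$ receives access $x_i\in\{0,1\}$, pays $p_i$, and has utility $u_i=v_ix_i-p_i$. The social welfare $SW$ is the total value of the members with access, and $OPT\_SW=\max_G V(G)$.

The *equal-split rule* of [2] works as follows. A group whose participants bid $b_1\ge\dots\ge b_k$ has *willingness to pay* $WTP=\max_j j\,b_j$. When it is charged $p\le WTP$, it computes $j^*=\max\{j: j\,b_j\ge p\}$, *selects* its $j^*$ highest participants, and charges each of them $p/j^*$. By the maximality of $j^*$, the selected participants are exactly those who bid at least $p/j^*$.

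For integers $x\ge0$, the Ackermann hierarchy is
$$A_1(x)=2^x,\qquad A_{t+1}(0)=1,\qquad A_{t+1}(x+1)=A_t(A_{t+1}(x)).$$
Its inverses are $\lambda_t(n)=\min\{x:A_t(x)\ge n\}$ and $\alpha(n)=\min\{t:A_t(3)\ge n\}$. In particular $\lambda_2(n)=\log^*n$. We use the following elementary facts, which follow by induction.

1. $A_t(x)$ is a power of two, is non-decreasing in $t$, and satisfies $A_t(x+1)\ge2A_t(x)$.
2. $A_t(2)=4$ and $A_{t+1}(3)=A_t(4)$. Also $A_2(3)=16$ and $A_3(3)=A_2(4)=2^{16}$.
3. For $t\ge2$, $A_t(x+1)\ge2^{A_t(x)}\ge A_t(x)^2$. For all $t,x\ge1$, $A_t(4x)\ge A_t(x)^4$.

## 3 Hierarchies in a DAO and Their Bidding Power

Throughout this section the values are given and members bid their values.

### 3.1 Multi-level DAOs

A *hierarchy* is a rooted tree whose leaves are the members. It has *$d$ levels* if its depth is at most $d$. Every internal node applies the equal-split rule to its children and passes its $WTP$ upward as its bid. The root's $WTP$ is the bid of the DAO.

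If the DAO wins, the root is selected and charged the price. Charges then travel downward by the same rule, and the selected leaves get access.

Let $W_d(S)$ be the largest bid of a $d$-level hierarchy on a set $S$ of members, with $W_d(\emptyset)=0$. We allow $d=\infty$. Thus $W_1$ is the bid in [2] and $W_2$ is $opt\_WTP$ in [3]. Define
$$\rho_d(n)=\sup\Big\{\frac{V(G)}{W_d(G)}:\ |G|\le n,\ V(G)>0\Big\}.$$

For example, let the values be $4,2,1,1$. One level bids 4. The best two-level bid is 6, from $\{4,2,\{1,1\}\}$. With three levels, $\{4,\{2,\{1,1\}\}\}$ bids the full value 8.

It is convenient to record only who pays what.

**Definition 1.** A *plan* is a rooted tree with a nonnegative price on each node. If a node of price $p$ has $k$ children, each child has price $p/k$. The leaves are occupied by distinct members, and the price of each leaf is at most the value of its occupant. The price of the plan is the price of its root.

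**Lemma 1.** *(i) If a hierarchy is charged an amount $P$ not exceeding its bid, then the selected nodes and their charges form a plan of price $P$.*

*(ii) Suppose a hierarchy is obtained from a plan of price $P$ by attaching subtrees to its internal nodes. Then it bids at least $P$. When it is charged $\gamma P$ with $0\le\gamma\le1$, every node of the plan is selected and is charged at most $\gamma$ times its price.*

All results of this section are proved in Appendix A. By Lemma 1, $W_d(S)$ is the largest price of a plan of depth at most $d$ that uses only members of $S$.

### 3.2 The Nested Pooling Algorithm

A root collects the full price of its sub-plans when they all have the same price. The task is therefore to reduce the number of distinct prices while losing little value. Our algorithm maintains disjoint plans, called *units*, and uses two operations.

- To *scan* a set of members with target $\tau$, add them to a group in non-increasing order of value. When the size of the group times its last value reaches $\tau$, close it as a unit of price $\tau$ and start a new group. Discard the final open group.
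- To *pool* units of price $p$ into price $\tau$, where $\tau/p$ is an integer, place them $\tau/p$ at a time under new roots. Discard the remainder, whose total price is less than $\tau$.

Scanning leaves about $\log^*n$ distinct prices. Round $t$ of pooling reduces their number from about $\lambda_t(n)$ to about $\lambda_{t+1}(n)$. The highest price of each round, $\tau_t=A_t(3)^{-2}$, is treated separately so that the losses do not grow with $d$.

**Algorithm 1: Nested Pooling**

*Input:* $d\ge2$ and values $v_1\ge\dots\ge v_n$, scaled so that $V(G)=\lambda_d(n)+9$.

*Stopping rule:* whenever the units of some common price have total price at least 1, put them under a root, attach all other members to that root, and return.

1. If $i\,v_i\ge1$ for some $i$, return the one-level hierarchy.
2. For each $a=A_2(x)$ with $x\ge3$ and $a^3<n$, scan the members with $a^3<i\le2^{3a}$, using target $a^{-2}$.
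3. For $t=2,\dots,d-1$:
   - Move the units of price $\tau_t$ to a reserve $R_t$.
   - Simultaneously for all $y\ge4$, pool the units of price $A_t(y)^{-2}$ into price $A_{t+1}(x)^{-2}$, where $x\ge3$ satisfies $A_{t+1}(x-1)\le y<A_{t+1}(x)$.
4. Let $s=\lceil d/2\rceil$. Pool each reserve $R_t$ with $t>s$ into $R_s$. Then, for $t=s-1$ down to $3$, pool $R_t$ into $R_{t-1}$.

### 3.3 Analysis of the Nested Pooling Algorithm

The following is our main theorem.

**Theorem 1.** *For all $d\ge2$ and $n\ge1$,*
$$\lambda_d(n)-6\le\rho_d(n)\le\lambda_d(n)+9 .$$
*Algorithm 1 finds, in polynomial time, a $d$-level hierarchy that bids at least $V(G)/(\lambda_d(n)+9)$.*

We have not optimized the additive constants, which dominate for small DAOs.

The lower bound uses about $\lambda_d(n)$ blocks of members, each of total value about 1 and each hard for $d-1$ levels. Once the root fixes its number of children, only one block is useful. The earlier blocks have too few members, and the later blocks cover only a small part of each child's payment.

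Theorem 1 also quantifies the gain from the grouping of [3]. On every instance with positive value, $W_2/W_1$ is within a factor $\log^*n+9$ of its obvious upper bound $V(G)/W_1$.

**Corollary 1.** *We have $\rho_{\alpha(n)}(n)\le12$ for all $n$, whereas $\rho_{\alpha(n)-3}(n)\to\infty$ as $n\to\infty$.*

Beyond $\alpha(n)$ levels only a constant factor remains to be gained, and the limit can be found exactly.

**Theorem 2.** *$\rho_\infty(n)=2-2^{1-n}$, and a hierarchy with this guarantee can be found in polynomial time.*

### 3.4 Computing the Best Hierarchy

The exact algorithm of [3] cannot be extended to any larger fixed number of levels unless P = NP.

**Theorem 3.** *For every fixed $d\ge3$, deciding whether $W_d(G)\ge P$ is NP-hard, even if all values are ratios of polynomially bounded integers.*

The optimum can still be approached arbitrarily closely. The reason is that the prices at one level of a plan form a monotone staircase, and on a logarithmic grid there are only polynomially many staircases.

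**Theorem 4.** *For every fixed $d$ and $\varepsilon>0$, a $d$-level hierarchy that bids at least $(1-\varepsilon)W_d(G)$ can be found in polynomial time.*

## 4 Non-excludability and Stable Hierarchies

All results of this section are proved in Appendix B.

### 4.1 The Least-excludable Hierarchy

Following [3], one allocation is *less-excludable* than another if it gives access to every member that the other does. A higher bid never has to cost access relative to the ungrouped DAO. Moreover, at a given price, the members do not have to compete for access.

**Theorem 5.** *Let $G$ be a DAO with $n$ members and let $d\ge1$.*

*(i) Any $d$-level hierarchy with bid $W>0$ can be converted in polynomial time into a $d$-level hierarchy that bids at least $W$ and is less-excludable than the one-level hierarchy at every price $P\le\min\{W,W_1(G)\}$.*

*(ii) For each price $0<P\le W_d(G)$, there is a $d$-level hierarchy that can pay $P$ and is less-excludable at price $P$ than every other such hierarchy. The members it excludes have total value less than $\rho_d(n)P$.*

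### 4.2 Strategic Behavior

Members can act strategically when they bid and when they form subgroups. Bidding causes no difficulty once the hierarchy is fixed. We call the game *generic* for a member if, given the others' bids, its truthful bid does not make its DAO tie with the highest competing bid.

**Theorem 6.** *If the hierarchies are fixed before bidding, then the mechanism is individually rational, budget balanced, and incentive compatible in generic games.*

For subgroup formation, fix $d$ and assume complete information. An *outcome* consists of a $d$-level hierarchy for each DAO and a winner chosen among the highest bidders, with all members bidding truthfully. Let $P_G$ be the highest bid among the DAOs other than $G$.

**Definition 2.** A set $S\subseteq G$ *blocks* an outcome if there is a plan of depth at most $d$ and price $P_G$, with leaf set $S$ and leaf prices $p'_i$, such that $v_i-p'_i>u_i$ for all $i\in S$. An outcome is *stable*, or in the *core*, if no set blocks it.

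In words, the members of $S$ could pay the going price by themselves under a hierarchy of their own, and all of them would gain.

**Theorem 7.** *Suppose every DAO has at most $\ell$ members. For every $d\ge1$, a stable outcome exists, and every stable outcome satisfies*
$$OPT\_SW\le(\rho_d(\ell)+1)\,SW .$$
*The factor is at most $\lambda_d(\ell)+10$ for finite $d\ge2$, and less than 3 for $d=\infty$. For finite $d\ge2$, there are instances in which every outcome has $OPT\_SW/SW\ge\lambda_d(\ell)-6$.*

## 5 Future Directions

We have determined the bidding power of $d$ levels up to an additive constant, and the exact value of $\rho_2(n)$ remains open. When the depth is unrestricted, we do not know whether the best hierarchy can be approximated within a constant below 2 in polynomial time. On the strategic side, our core assumes complete information and a fixed competing bid. It would be valuable to know how much of the gain survives when members with private values form sub-DAOs through an explicit protocol.

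## A Missing Proofs for Section 3

*Proof of Lemma 1.* Part (i) follows from the definition of the equal-split rule.

For (ii), consider a node of price $p$ with $k$ children in the plan. By induction from the leaves, each of these children bids at least $p/k$, so the node bids at least $p$. If the node is charged at most $\gamma p$, then $j^*\ge k$ and the share is at most $\gamma p/k$. Hence all $k$ children are selected, and the claim follows by induction from the root. ∎

### A.1 The Trade-off between Levels and Bids

**Theorem 1.** (Restated) *For $d\ge2$, $\lambda_d(n)-6\le\rho_d(n)\le\lambda_d(n)+9$, and Algorithm 1 attains the upper bound in polynomial time.*

We begin by bounding the value lost in a scan.

**Lemma 2.** *Suppose that scanning at most $N$ members, each of value at most $\delta\tau$, with target $\tau$ produces $k$ units. Then their total value is at most $(1+\delta)\,\tau\,(k+H_N)$.*

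*Proof.* Ignore members of value zero and let $c_i=\lceil\tau/v_i\rceil$. The $c_i$ are non-decreasing, and $v_i\le(1+\delta)\tau/c_i$. It suffices to prove that $\sum_i1/c_i\le k+H_N$.

A group closes at the first position $t$ whose member has $c_i\le t$. So a member at position $t$ that does not close its group has $c_i>t$. By monotonicity, a member at position $t$ that closes its group has $c_i=t$.

Hence the sizes of the closed groups satisfy $s_1\le\dots\le s_k$. Put $s_0=1$ and $s_{k+1}=N$, and call the open group the $(k+1)$-st. The member at position $t$ of group $j$ has $c_i\ge\max\{t,s_{j-1}\}$. So group $j$ adds at most
$$\sum_{t=1}^{s_j}\frac1{\max\{t,s_{j-1}\}}=1+H_{s_j}-H_{s_{j-1}}$$
to the sum. Adding over $j=1,\dots,k+1$ gives $k+H_N$. ∎

*Proof of the upper bound in Theorem 1.* We divide the proof into three parts.

*1. The operations are legal.* All prices are powers of two. In Step 3 we have $A_t(y)\ge A_t(A_{t+1}(x-1))=A_{t+1}(x)$, so the target price is a multiple of the source price. The same holds in Step 4, since $\tau_t$ decreases with $t$.

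At the start of round $t$, each unit outside the reserves has depth at most $t-1$ and price $A_t(y)^{-2}$ for some $y\ge3$. In Step 4, the units pooled into $R_s$ have depth at most $d-1$. The chain ending in $R_2$, if it is nonempty, gives depth at most $(s-2)+(s-3)\le d-1$. Thus every unit has depth at most $d-1$, and any returned hierarchy has $d$ levels and bids at least 1.

Every price is $a^{-2}$ for an integer $a<n$. Rounds with $A_t(3)\ge n$ are therefore empty and can be skipped, and the running time is polynomial.

*2. The losses are small.* Suppose the algorithm never returns. Then $v_i<1/i$ for all $i$. Since $H_{4096}<9$, we have $n>4096$ and so $\lambda_d(n)\ge3$. The scans of Step 2 cover all members after the first $16^3=4096$.

Apply Lemma 2 to one scan, with $\tau=a^{-2}$, $\delta=1/a$ and $N=2^{3a}$. The stopping rule was not triggered, so $k\tau<1$. As $a\ge16$, the value of the scanned members exceeds $k\tau$ by at most
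$$\delta k\tau+(1+\delta)\tau H_N\le\frac1a+\frac{17}{16}\cdot\frac{1+3a\ln2}{a^2}\le\frac4a .$$
Step 2 therefore loses at most $\sum_{x\ge3}4/A_2(x)\le1/2$.

In round $t$ of Step 3, fewer than $a=A_{t+1}(x)$ indices $y$ are pooled into price $a^{-2}$, and each loses less than $a^{-2}$. So Step 3 loses at most $\sum_{t\ge2}\sum_{x\ge3}1/A_{t+1}(x)\le4/2^{16}$.

Step 4 pools at most $s$ times into price $\tau_s$, and at most once into each other price. Since $\tau_t\le4^{-t-2}$, it loses at most $\sum_{t\ge2}t\,\tau_t<1/16$. The total loss is less than 1.

*3. Few prices remain.* At the end, each unit has price $\tau_2$, $\tau_s$, or $A_d(x)^{-2}$ with $x\ge3$ and $A_d(x)<n$. These are at most $2+(\lambda_d(n)-3)$ prices, and the units of each price have total price less than 1. Therefore
$$V(G)<H_{4096}+1+(\lambda_d(n)-1)<\lambda_d(n)+9,$$
which contradicts the scaling. ∎

For the lower bound we need sets of members that contribute little even when others help them. A *partial plan* is defined like a plan, except that leaves may be vacant. The *contribution* of a set $B$ is the total price of the leaves that it occupies.

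Call $B$ *$(d,q)$-weak* if $V(B)=1$ and $B$ contributes at most $(1+P)/q$ to every partial plan of depth at most $d$ and price $P$. Write $\mu B$ for $B$ with all values multiplied by $\mu\in(0,1]$. By scaling, $\mu B$ contributes at most $(\mu+P)/q\le(1+P)/q$.

**Lemma 3.** *For all integers $d\ge1$ and $q\ge2$, there is a $(d,q)$-weak set with at most $A_d(4q)$ members.*

*Proof.* We use induction on $d$. For $d=1$, take classes $j=0,\dots,2q-1$, where class $j$ has $2^j$ members of value $2^{-j}/(2q)$. The total value is 1 and there are fewer than $2^{2q}$ members. All leaves of a partial plan of depth at most 1 have the same price. If $j$ is the last class that occupies a leaf, then fewer than $2^{j+1}$ members pay at most $2^{-j}/(2q)$ each. The contribution is less than $1/q$.

Now let $d\ge2$, and put $M_x=A_d(x)^{1/4}$ for $x\ge4$. This is an integer, because $A_d(x)=A_2(y)$ for some $y\ge4$. Also $M_4\ge16$ and $M_{x+1}\ge M_x^2\ge16M_x$.

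For $x\ge5$, let $B_x$ be a $(d-1,M_{x-1}^3)$-weak set given by induction. Then $|B_x|\le M_x$, since
$$|B_x|^4\le A_{d-1}(4M_{x-1}^3)^4\le A_{d-1}(16M_{x-1}^3)\le A_{d-1}(M_{x-1}^4)=A_d(x).$$

Consider a disjoint union $U=\bigcup_{x=a}^{b}\mu_xB_x$, where $5\le a\le b$ and $\mu_x\in(0,1]$. It has at most $2M_b\le A_d(b)$ members. We claim that for every partial plan of depth at most $d$ and price $P$, there is an $x\in[a,b]$ such that
$$\text{the contribution of }U\text{ is at most }\ \mu_x+\frac{3(1+P)}{M_{x-1}}.\tag{1}$$

Let the root have $k$ children; if the partial plan is a single leaf, first put a root above it. Let $x$ be the least index in $[a,b]$ with $k\le M_x^2$, or $x=b$ if there is none. We bound three parts of $U$.

- *Blocks $y<x$.* If there are any, then $k>M_{x-1}^2$. They have at most $2M_{x-1}$ members in total, each paying at most $P/k$. They contribute at most $2P/M_{x-1}$.
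- *Block $x$.* It contributes at most its total value $\mu_x$.
- *Blocks $y>x$.* If there are any, then $k\le M_x^2$. Each child of the root is a partial plan of depth at most $d-1$ and price $P/k$. So block $y$ contributes at most $k(1+P/k)/M_{y-1}^3$. Together these blocks contribute at most
$$\frac{2(M_x^2+P)}{M_x^3}\le\frac{2(1+P)}{M_x}\le\frac{1+P}{M_{x-1}}.$$

Adding the three bounds proves (1).

Finally, take $a=2q+1$, $b=4q$ and $\mu_x=1/(2q)$. Then $V(U)=1$ and $|U|\le A_d(4q)$. Since $M_{2q}\ge16^{2q-3}\ge6q$, the bound in (1) is at most $\frac1{2q}+\frac{1+P}{2q}\le\frac{1+P}q$. ∎

*Proof of the lower bound in Theorem 1.* Since $\rho_d(n)\ge1$, we may assume $\lambda_d(n)\ge8$. Take the set $U$ from the proof of Lemma 3, now with
$$a=5,\qquad b=\lambda_d(n)-1,\qquad \mu_x=1-\frac7{M_{x-1}} .$$
It has at most $A_d(b)<n$ members, and
$$V(U)\ge\lambda_d(n)-5-\sum_{x\ge4}\frac7{M_x}\ge\lambda_d(n)-6 .$$
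By (1) with $P=1$, the set $U$ contributes less than 1 to every partial plan of depth at most $d$ and price 1. A plan of price 1 would have contribution exactly 1, so none exists. Hence $W_d(U)<1$. ∎

*Proof of Corollary 1.* Write $\alpha=\alpha(n)$. If $\alpha=1$, then $n\le8$ and $\rho_1(n)=H_n<12$. Otherwise $\lambda_\alpha(n)\le3$, and Theorem 1 gives the first claim.

For $\alpha\ge5$ we have
$$n>A_{\alpha-1}(3)=A_{\alpha-2}(4)=A_{\alpha-3}(A_{\alpha-2}(3)).$$
Thus $\rho_{\alpha-3}(n)\ge A_{\alpha-2}(3)-6$, which tends to infinity. ∎

**Theorem 2.** (Restated) *$\rho_\infty(n)=2-2^{1-n}$, attained in polynomial time.*

*Proof.* Scale so that $V(G)=2-2^{1-n}$. We look for a plan of price 1, so assume $v_1<1$. Turn each member of positive value into a unit whose price is its value rounded down to a power of two. The total price exceeds $1-2^{-n}$.

Repeatedly join two units of equal price under a new root. If price 1 never appears, we end with at most $n$ distinct powers of two below 1. Their sum is at most $1-2^{-n}$, a contradiction.

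For the lower bound, let $v_i=2^{1-i}$. We show by induction that every node bids the largest value below it. Its children bid distinct powers of two, so the $j$-th largest bid is at most $2^{1-j}$ times the largest, and $j2^{1-j}\le1$. Thus every hierarchy bids 1, while $V(G)=2-2^{1-n}$. ∎

### A.2 Hardness

**Theorem 3.** (Restated) *For every fixed $d\ge3$, deciding whether $W_d(G)\ge P$ is strongly NP-hard.*

*Proof.* First let $d=3$. We reduce from 3-Partition, which is strongly NP-hard [5]. The input consists of integers $z_1,\dots,z_{3m}\in(B/4,B/2)$ with sum $mB$, and the question is whether they can be split into $m$ triples of sum $B$. By scaling, assume $B\ge8m$.

By Ingham's theorem [7], there is an integer $y_0$ such that $[y,y+y^{2/3}]$ contains a prime for all $y\ge y_0$. Put $\eta=1/(16m^2B)$ and $K=B(\eta^{-3}+y_0)$. Let $a_i$ be the least prime that is at least $K/z_i$. Then
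$$(1-\eta)z_i\le K/a_i\le z_i .$$
In particular, $a_i=a_l$ if and only if $z_i=z_l$.

Choose a prime $r$ with $3m<r\le6m$ and set $P=r$. The DAO consists of:

- $r-3m$ *large* members of value 1;
- for each $i\in[3m]$, $a_i-1$ *anchors* of value $1/a_i$;
- for each $j\in[m]$, $\lceil B/(Kw_j)\rceil+3$ *small* members of type $j$, with value $w_j=(m+j)\eta/K$.

The number of members and all numerators and denominators are polynomially bounded.

Suppose the triples exist. Give the root $r$ children: the large members, and one node for each $i$. Node $i$ has $a_i$ children: its anchors, and one group of small members. If $z_i$ is in triple $j$, this group has $\lceil1/(a_iw_j)\rceil$ members of type $j$. Triple $j$ uses at most $B/(Kw_j)+3$ members, so this is a plan of price $r$.

Conversely, take a plan of depth at most 3 and price $r$, and contract all nodes with one child. The *waste* of a member is its value minus its payment, where unused members pay zero. The total waste is
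$$\sigma=V(G)-r\le\frac{\eta(mB+8m^2)}K\le\frac1{8mK}.$$
We determine the shape of the plan in four steps.

*Step 1: the root.* A leaf pays $r$ divided by the product of the degrees above it. A large member that pays less than 1 therefore wastes at least $1/(r+1)>\sigma$. So each large member pays exactly 1. Since $r$ is prime, the root has degree $r$ and the large members are among its children.

*Step 2: the other $3m$ children.* Suppose the prime $a$ occurs $c$ times among the $a_i$. An anchor can pay exactly $1/a$ only as a child of a depth-1 node of degree $a$. If there were fewer than $c$ such nodes, then at least $c(a-1)-(c-1)a=a-c$ anchors of value $1/a$ would pay at most $1/(a+1)$. Since $a\ge2c+1$, they would waste at least
$$\frac{a-c}{a(a+1)}\ge\frac1{2a}>\sigma .$$
Hence the degrees of these $3m$ children are exactly $a_1,\dots,a_{3m}$.

*Step 3: the anchors.* In this step, measure prices in units of $1/K$. An anchor of value $1/a_i$ pays an amount in $(z_i-\frac14,z_i]$. Each child of a depth-1 node of degree $a_l$ has price in $(z_l-\frac14,z_l]$. Each node of depth 3 has price less than $B/4\le z_i-\frac14$. So every such anchor is a child of a depth-1 node of degree $a_i$.

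*Step 4: the small members.* Exactly $3m$ nodes of depth 2 remain. Their prices are $1/a_1,\dots,1/a_{3m}$, and each is paid in equal shares by small members. Assign $i$ to the lowest type that helps to pay the node of price $1/a_i$.

A member of a higher type in that node wastes at least $\eta/K$ and pays at most $2m\eta/K$. All such members together thus pay at most $2m\sigma\le1/(4K)$. Type $j$ has total value at most $(B+8m\eta)/K$. Therefore
$$\sum_{i\text{ assigned to }j}z_i\le B+8m\eta+\tfrac14+\eta mB<B+1 .$$
These $m$ sums are integers with total $mB$, so each equals $B$. As $B/4<z_i<B/2$, the parts are triples.

For $d>3$, add members of values $r,2r,\dots,2^{d-4}r$ and set $P=2^{d-3}r$. The total waste is still $\sigma$. The member of value $P/2$ must pay exactly $P/2$, since otherwise it wastes at least $P/6$. So it is one of exactly two children of the root. Removing it reduces the instance to the one for $d-1$, and the converse construction is immediate. ∎

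### A.3 The Approximation Scheme

**Theorem 4.** (Restated) *For fixed $d$ and $\varepsilon>0$, a $d$-level hierarchy with bid at least $(1-\varepsilon)W_d(G)$ can be found in polynomial time.*

A *profile* $X$ is a finite multiset of positive numbers, which we treat as a set of members. Let $N_X(p)$ be the number of its entries that are at least $p$. If $N_Y\le N_X$ pointwise, then sorting matches the entries of $Y$ to distinct entries of $X$ that are no smaller. Fix an integer $K\ge3$ and put $\delta=K^{-d}/2$.

**Lemma 4.** *Suppose $N_{X'}\ge(1-K^{-d})N_X$ pointwise. Then a plan on $X$ of depth at most $d$ and price $P$ can be converted in polynomial time into a plan on $X'$ of no greater depth and of price $(1-2/K)^dP$.*

*Proof.* Call a node *wide* if it has at least $K$ children. A child of a wide node $w$ *owns* the leaves of its subtree whose lowest wide ancestor is $w$. Each such child owns at most $K^{d-1}$ leaves, and fewer than $K^d$ leaves have no owner.

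At each wide node of degree $k$, rank the children by the price of the most expensive leaf they own, placing last those that own none. Mark the first $\lceil k/K\rceil\le2k/K$ children, and then delete all marked subtrees. Every surviving internal node keeps at least a $1-2/K$ fraction of its children. So with root price $(1-2/K)^dP$, no surviving leaf costs more than before.

Fix $p$, and call a leaf *expensive* if its old price is at least $p$. Suppose $s$ children of a wide node own an expensive leaf. They own at most $sK^{d-1}$ leaves, and at least $s/K$ of these children are marked. Hence at least a $K^{-d}$ fraction of all owned expensive leaves is deleted.

There were at most $N_X(p)$ expensive leaves. The number that survive is thus less than $(1-K^{-d})N_X(p)+1$, and so at most $N_{X'}(p)$. As this holds for all $p$, the profile $X'$ can occupy the surviving leaves. ∎

Scale so that $v_1=1$. Let $\Gamma$ be the set of powers of $1+\delta$ in $[n^{-d}/2,n]$. Let $C$ consist of 0 and the integers $\lceil(1+\delta)^e\rceil\le n$ with $e\ge0$. A profile is *round* if its entries lie in $\Gamma$ and all its counts $N_X(p)$ lie in $C$. A round profile is a monotone map from $\Gamma$ to $C$, so there are at most $2^{|\Gamma|+|C|}=n^{O(1)}$ of them.

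Define $X^+$ by $N_{X^+}((1+\delta)p)=\lfloor(1+\delta)N_X(p)\rfloor$. Write $X\to Y$ if there are disjoint plans of depth 1 on $X$ whose prices are the entries of $Y$.

**Lemma 5.** *Given nonempty round profiles $X$ and $Y$, in polynomial time we can either conclude that $X^+\not\to Y$, or find a profile $Z$ with $N_Z\le(1+\delta)N_{X^+}$ together with plans showing $Z\to Y$.*

*Proof.* Let $q_1>\dots>q_s$ be the distinct entries of $X^+$, where $s=O(\log n)$, and let $N_j=N_{X^+}(q_j)$. The $N_j$ are strictly increasing. There are increasing exponents $e_j$ with $(1+\delta)^{e_j}\le N_j\le4(1+\delta)^{e_j}$, so $N_1+\dots+N_j\le8N_j/\delta$.

View each entry $p$ of $Y$ as a job that has size $\lceil p/q_j\rceil$ on machine $j$. Then $X^+\to Y$ if and only if the jobs can be assigned so that the loads satisfy
$$L_1+\dots+L_j\le N_j\quad\text{for all }j.\tag{2}$$

Put $\theta=\delta^2/8$, and call a job *big on $j$* if its size there exceeds $\theta N_j$. We enumerate the possible multisets of big jobs on all machines.

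- The machines with $N_j<1/\theta$ receive fewer than $1/\theta$ jobs in total. This gives polynomially many choices.
- Any other machine $j$ receives fewer than $1/\theta$ big jobs, and each has $\theta N_j/2<p/q_j\le N_j$. Only $O(1)$ elements of $\Gamma$ qualify. This gives $O(1)^s=n^{O(1)}$ choices over all such machines.

For each choice, solve the linear program that assigns the other jobs fractionally, only to machines on which they are not big, subject to (2). If no program is feasible, then $X^+\not\to Y$.

Otherwise we apply the rounding theorem of Shmoys and Tardos [10]. It converts a fractional assignment into an integral one in polynomial time, and raises each load by at most the largest size of a job fractionally assigned to that machine. The left side of (2) thus grows by at most $\theta(N_1+\dots+N_j)\le\delta N_j$. Let $Z$ contain $L_j$ copies of $q_j$ for each $j$, using the rounded loads. ∎

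*Proof of Theorem 4.* Build a directed graph on the nonempty round profiles, with an edge from $X$ to $Y$ whenever Lemma 5 finds a profile $Z$. Among the walks $X_0,\dots,X_d$ with $N_{X_0}\le N_G$, find one that maximizes the largest entry $Q$ of $X_d$.

We first show that $Q\ge W_d(G)/(1+\delta)$. Take an optimal plan, and pad it with one-child nodes so that all leaves have depth $d$. Let $Y_t$ be the profile of prices at height $t$. It has at most $n$ entries, all in $[n^{-d},n]$, and $Y_t\to Y_{t+1}$.

Obtain $X_t$ from $Y_t$ by rounding the entries down to $\Gamma$ and then the counts down to $C$. Then $N_{X_t}\le N_{Y_t}\le N_{X_t^+}$, so $X_t^+\to X_{t+1}$. These profiles form an eligible walk, which proves the bound on $Q$.

Next we turn the chosen walk into a plan. Consider an edge from $X$ to $Y$, and a plan on $Y$ of depth $t<d$ and price $P$. Replacing its leaves by the plans showing $Z\to Y$, scaled down if necessary, gives a plan on $Z$ of depth $t+1$ and price $P$. Moreover,
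$$N_{(1+\delta)X}\ge(1+\delta)^{-2}N_Z\ge(1-K^{-d})N_Z .$$
Lemma 4 now gives a plan on $X$ of depth at most $t+1$ and price $cP$, where $c=(1-2/K)^d/(1+\delta)$.

Start from a single leaf of price $Q$ and follow the walk backward. The result is a plan on $G$ of depth at most $d$ and price $c^dQ$. For $K$ large enough in terms of $d$ and $\varepsilon$, this is at least $(1-\varepsilon)W_d(G)$. ∎

## B Missing Proofs for Section 4

**Theorem 5.** (Restated) *(i) Any $d$-level hierarchy with bid $W>0$ can be made less-excludable than the one-level hierarchy at all prices up to $\min\{W,W_1(G)\}$, without lowering its bid or adding levels. (ii) For $0<P\le W_d(G)$, a least-excludable $d$-level hierarchy at price $P$ exists, and it excludes total value less than $\rho_d(n)P$.*

*Proof.* (i) Take the plan obtained by charging $W$, and let it have $e$ leaves. Reassign the leaves to members $1,\dots,e$ in order of price, and contract all nodes with one child. If $e=1$, then $W\le v_1$ and the one-level hierarchy suffices.

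Otherwise let $w$ be the parent of a cheapest leaf. All $k$ children of $w$ are leaves, since an internal child would contain a cheaper leaf. The price of $w$ is at most $kW/e$. Attach members $e+1,\dots,n$ to $w$.

By Lemma 1, the new hierarchy bids at least $W$. At price $P\le W$, members $1,\dots,e$ get access and $w$ is charged at most $kP/e$.

Suppose the one-level hierarchy serves $i>e$ members at this price. Then $w$ has at least $k+i-e$ children of value at least $P/i$. Since $k\le e$, we have $(k+i-e)/i\ge k/e$. So the share at $w$ is at most $P/i$, and members $e+1,\dots,i$ also get access.

(ii) Let $e$ be the largest index that occurs in some plan of depth at most $d$ and price $P$, and take such a plan. If it is a single leaf, put a root above it. Add every missing member $i<e$ as a sibling of $e$. No price increases, and $v_i\ge v_e$, so the result is a plan with leaf set $[e]$.

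Attach the remaining members to the root. By Lemma 1(ii), this hierarchy serves all of $[e]$ at price $P$. By Lemma 1(i), no $d$-level hierarchy serves anyone else at that price.

The excluded set $E$ has no plan of depth at most $d$ and price $P$. Hence $V(E)\le\rho_d(n)W_d(E)<\rho_d(n)P$. ∎

**Theorem 6.** (Restated) *With fixed hierarchies, the mechanism is individually rational, budget balanced, and incentive compatible in generic games.*

*Proof.* The first two properties follow from Lemma 1(i), applied to the bids.

Fix a member $i$ of $G$ and all other bids. Let $w_0,\dots,w_h=i$ be the path from the root. Put $\theta_0=P_G$ and $\theta_{t+1}=\theta_t/k_t$, where $k_t$ is the largest $k$ such that at least $k-1$ children of $w_t$ other than $w_{t+1}$ bid at least $\theta_t/k$. These numbers do not depend on $b_i$.

Whenever $w_t$ can pay $\theta_t$, its index $j^*$ is at most $k_t$. So if it selects $w_{t+1}$ at this charge, then $w_{t+1}$ bids at least $\theta_{t+1}$. Conversely, if $w_{t+1}$ bids at least $\theta_{t+1}$, then $w_t$ can pay $\theta_t$, has $j^*=k_t$, selects $w_{t+1}$, and charges it $\theta_{t+1}$.

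Apply this along the path. The DAO can pay $P_G$ and serves $i$ at that price if and only if $b_i\ge\theta_h$, and then $i$ pays $\theta_h$. No bid gives utility above $\max\{0,v_i-\theta_h\}$. In a generic game, the truthful bid attains this utility. ∎

**Theorem 7.** (Restated) *A stable outcome exists, and every stable outcome has $OPT\_SW\le(\rho_d(\ell)+1)SW$. For finite $d\ge2$, there are instances in which every outcome has ratio at least $\lambda_d(\ell)-6$.*

*Proof.* We use two observations. First, if a subset of $G$ blocks, then all its leaf prices are strictly below the values, so $W_d(G)>P_G$. Second, if a set $E\subseteq G$ has no access and $W_d(E)>P_G$, then scaling down an optimal plan on $E$ shows that a subset of $E$ blocks.

*1. Existence.* Let $G^*$ maximize $W_d$. Give every other DAO a hierarchy with its highest possible bid, and let $P$ be the largest of these bids. Give $G^*$ the hierarchy of Theorem 5(ii) for price $P$, or any hierarchy if $P=0$. Declare $G^*$ the winner.

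A losing DAO $G$ has $W_d(G)\le P\le P_G$, so none of its subsets blocks. Suppose $S\subseteq G^*$ blocks. All members of $S$ occur in a plan of price $P$, so they already have access. Each of them must therefore pay strictly less in the blocking plan. This gives
$$P=\sum_{i\in S}p'_i<\sum_{i\in S}p_i\le P,$$
a contradiction.

*2. Welfare of a stable outcome.* Write $\rho=\rho_d(\ell)$, and let the winner $G^*$ bid $b$ and pay $P\le b$. By Lemma 1, the members who would be served at price $b$ are also served at price $P$. Their total value is at least $b$, so $SW\ge b$.

For a losing DAO $G$, stability gives $W_d(G)\le b$, and so $V(G)\le\rho\cdot SW$. For the excluded members $E$ of the winner, stability gives $W_d(E)\le P$. Hence
$$V(G^*)=SW+V(E)\le SW+\rho P\le(\rho+1)SW .$$
The explicit factors follow from Theorems 1 and 2.

*3. Tightness.* The claim is trivial if $\lambda_d(\ell)\le7$. Otherwise let the DAO $U$ from the lower bound of Theorem 1, with $n=\ell$, compete against one individual of value 1. Since $W_d(U)<1$, the individual wins in every outcome. Thus $SW=1$, while $OPT\_SW\ge V(U)\ge\lambda_d(\ell)-6$. ∎
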